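# Outcome-adaptive assignment under a global propensity tail: iterated logarithms in the minimax uniform rate

Claude

*Autonomous unpublished manuscript*

## Abstract

With i.i.d. data and a global propensity tail of exponent $\gamma>1$, a $\beta$-Hölder treated response on the $d$-cube can be recovered in expected supremum norm at rate $n^{-\beta/(2\beta+D)}$, where $D=d\gamma/(\gamma-1)$. This rate has no logarithm. We ask whether it survives when treatment depends on earlier outcomes. Units remain i.i.d., with a covariate density bounded below, known smoothness and sub-Gaussian noise. The policy is arbitrary, except that its average propensity must satisfy the tail bound on each epoch of a deterministic schedule.

For every schedule, the minimax risk has order $(\Lambda/n)^{\beta/(2\beta+D)}$, where $\Lambda$ is read off from the Euler scheme for $g'=\lambda e^g$ on that schedule. For a fixed number $R$ of equal epochs, $\Lambda$ has the order of the $R$-fold iterated logarithm of $n$. Equal epochs restore the i.i.d. rate exactly when $\liminf R/\log^*n>1$. One estimator attains all these rates without knowing $\gamma$, the schedule or the propensities. It uses the order of arrival, and this is necessary. Even if the tail bound holds in every round, the minimax risk among permutation-invariant estimators has $\log n$ in place of $\Lambda$.

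## 1 Introduction

This paper determines how accurately a treated response can be recovered over a covariate cube when overlap is weak and assignment is adaptive. Write $n$ for the sample size, $d$ for the dimension and $\beta$ for the smoothness of the response. Let $\gamma>1$ be the overlap exponent, and put $D=d\gamma/(\gamma-1)$. For i.i.d. observations and $\beta>1$, CausalSmith [2026], called the source paper below, proves that the minimax expected supremum error has order $n^{-\beta/(2\beta+D)}$.

The usual logarithm is absent because the tail bound leaves room for only a few poorly sampled cells. The proof conditions on the design, so it needs the identity of those cells to be unrelated to the noise. In a sequential experiment, a policy can see which cells look unusual and then starve them. Does the logarithm return? If so, how often must overlap be enforced to remove it?

We split the $n$ rounds into deterministic epochs and require the average propensity on each epoch to satisfy the tail bound. The source's density, smoothness and noise assumptions are retained. Theorem 1 shows that, with constants independent of the schedule, the minimax risk has order

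$$
(\Lambda/n)^{\beta/(2\beta+D)}.
$$

The index $\Lambda$ is explicit and depends only on the schedule. Proposition 1 gives, among others, the following values.

| The tail bound is imposed on the average over | Order of $\Lambda$ |
|---|---|
| the whole experiment | $\log n$ |
| each half | $\log\log n$ |
| each of $R$ equal epochs, $R$ fixed | $R$-fold iterated logarithm |
| each of $\log^*n$ equal epochs | $\log^*n$ |
| each of $2\log^*n$ or more equal epochs, such as single rounds | $1$ |

The estimator reads the data in order and retires a cell once it has filled a quota. Whenever the number of remaining cells falls to roughly its square root, it discards their data and halves the quota. The converse uses one known policy, which suspends treatment in a cell just before the evidence there becomes decisive.

The order of the data cannot be ignored. Theorem 2 constructs an experiment with zero response and a single policy update, in which the tail bound holds in every round. Once shuffled, its data are asymptotically indistinguishable from an i.i.d. sample whose response has a randomly placed bump of height comparable to $(\log n/n)^{\beta/(2\beta+D)}$. Every permutation-invariant estimator, including the source's, therefore pays the full logarithm in the worst case.

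Section 2 reviews related work, Section 3 gives the model, Sections 4 and 5 state the results, and Section 6 discusses their scope. The appendices contain the auxiliary lemmas and then the main proofs.

## 2 Related work

The closest result is Theorem 1 of the source paper. Its class is the non-adaptive subclass of every class considered here, and our theorem with one-round epochs contains its supremum-norm rate. We borrow two of its ideas: microcells around interpolation nodes, and the lower bound on the treated mass of a union of cells (its Lemma 3). The uniform tail class and the rate exponent are due to Dorn [2025], building on Ma and Wang [2020]. The source also credits Dorn with count-based bandwidth selection, and with a logarithm-free bound in probability under a local anti-concentration condition. Stone [1982] gives the logarithmic rate for regular designs, and Gaïffas [2005] gives pointwise rates for degenerate ones. These results all concern independent observations.

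Adaptive sampling is known to distort averages. Russo and Zou [2016] bound the bias of a selected mean. Shin, Ramdas and Rinaldo [2019] bound the risk of sample means under adaptive sampling, stopping and choosing. Khamaru et al. [2021] prove minimax lower bounds for adaptive linear regression that hold even when the sampling rule is known. Hadad et al. [2021] use weights built from logged propensities to restore asymptotic normality, and Gu et al. [2026] obtain uniform bounds for propensity-weighted regression under online assignment. Li and Simchi-Levi [2026] characterize efficiency in sequential experiments through the average propensity. The preprint *Two Histograms Can Match a Full Adaptive Log* [2026] studies what pooling hides in a finite-alphabet problem. To our knowledge, neither the dependence of the uniform risk on the overlap schedule nor the separation in Theorem 2 has been established before.

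Iterated logarithms and a $\log^*$ threshold occur in best-arm identification with limited adaptivity [Agarwal et al., 2017]. Drawing fresh samples for a shrinking candidate set is a standard device in that literature [Even-Dar, Mannor and Mansour, 2006], and our restart rule adapts it. There the learner directs the sampling and seeks the best arms. Here the sampling is adversarial, and every cell must be estimated.

## 3 Setup and assumptions

Fix $d\ge1$, $\beta>0$, $\gamma>1$, $L,B>0$, $0<c_f\le1$ and $C\ge1$. Unless stated otherwise, the constants $c,K,n_0$ and those implicit in $\lesssim$ and $\asymp$ depend only on these model constants. Put

$$
m=\lceil\beta\rceil-1,\qquad s=\frac1{\gamma-1},\qquad D=d(1+s).
$$

The ball $\mathcal H^\beta(L)$ consists of the $C^m$ functions on $[0,1]^d$ whose derivatives through order $m$ are bounded by $L$, and whose derivatives of order $m$ are $(\beta-m)$-Hölder with constant $L$.

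### 3.1 Sample and target

**Assumption 1 (Population).** The units $(X_t,Y_t(0),Y_t(1))$, $1\le t\le n$, are i.i.d. The covariate law $P_X$ has a density at least $c_f$ on $[0,1]^d$. The response $\mu(x)=E[Y(1)\mid X=x]$ lies in $\mathcal H^\beta(L)$, and $\|\mu\|_\infty\le B$. The residual $\xi_t=Y_t(1)-\mu(X_t)$ satisfies $E[e^{y\xi_t}\mid X_t]\le e^{B^2y^2/2}$ for all real $y$.

**Assumption 2 (Sequential assignment).** We observe $Z_t=(X_t,A_t,Y_t)$, where $Y_t=Y_t(A_t)$. Let $\mathcal F_t$ be generated by $Z_1,\dots,Z_t$ and a seed independent of the units. The policy chooses a jointly measurable, $\mathcal F_{t-1}$-measurable function $\pi_t:[0,1]^d\to[0,1]$. It sets $A_t=1\{U_t\le\pi_t(X_t)\}$, where the $U_t$ are i.i.d. uniform on $(0,1)$ and independent of the units and the seed.

### 3.2 Overlap on a schedule

A *schedule* $\mathcal T$ is a deterministic sequence of integers $0=t_0<\dots<t_R=n$. Epoch $r$ consists of the rounds in $(t_{r-1},t_r]$ and has relative length $\theta_r=(t_r-t_{r-1})/n$. Let $\bar\pi_r$ be the average of $\pi_t$ over this epoch.

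**Assumption 3 (Epochwise propensity tail).** Almost surely,

$$
P_X\{x:\bar\pi_r(x)\le y\}\le Cy^{\gamma-1}\qquad(0\le y\le1,\ 1\le r\le R).
$$

### 3.3 Law class and risk scales

**Definition 1 (Classes and risk).** The class $\mathcal P_\gamma(\mathcal T)$ consists of all pairs of a population and a policy that satisfy Assumptions 1–3. The subclass in which every $\pi_t$ is the same deterministic function is the source's i.i.d. class $\mathcal P_\gamma$. Set

$$
\mathcal R(\mathcal T)=\inf_{\tilde\mu}\sup_{\mathcal P_\gamma(\mathcal T)}E\|\tilde\mu-\mu\|_\infty ,
$$

where estimators are functions of $(Z_1,\dots,Z_n)$ with measurable loss.

**Definition 2 (Schedule index).** For $n\ge3$ and $\lambda\ge0$, define $g_r=g_r(\lambda)$ backward by

$$
g_R=0,\qquad g_{r-1}=g_r+\lambda\theta_re^{g_r}.\tag{1}
$$

The index $\Lambda=\Lambda(\mathcal T)$ is the solution of $g_0(\Lambda)=\log n$.

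Since $g_0$ increases continuously and strictly from $0$ to $\infty$, the solution exists and is unique.

## 4 Main results

### 4.1 Construction

**Definition 3 (Microcells).** Let $\mathcal V=\{1/(m+2),\dots,(m+1)/(m+2)\}^d$ and $J=|\mathcal V|$. A polynomial of degree at most $m$ that vanishes on $\mathcal V$ is zero. Hence there is $K_0\ge1$ such that every polynomial $p$ of degree at most $m$ satisfies, on the unit cube,

$$
\|p\|_\infty\le K_0\max_{v\in\mathcal V}|p(v)|,\qquad |p(z)-p(z')|\le K_0\|p\|_\infty\|z-z'\|_\infty .
$$

Put $\eta=\min\{1/(2m+4),K_0^{-2}\}$. The *candidate meshes* are the numbers $h=2^{-j}\le1$ with $Jh^{-d}\le n$. A dyadic cube $Q$ of side $h$ and lower corner $a_Q$ contains the $J$ disjoint microcells

$$
a_Q+h\big(v+[-\eta/2,\eta/2]^d\big),\qquad v\in\mathcal V.
$$

**Definition 4 (Fit to cell averages).** Suppose each microcell $E$ has a nonempty set $S_E$ of treated rounds with covariates in $E$. On each cube $Q$, minimize

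$$
\sum_{E\subset Q}\Big(\frac1{|S_E|}\sum_{t\in S_E}\{Y_t-p(X_t)\}\Big)^2
$$

over polynomials $p$ of degree at most $m$. Clip the minimizer to $[-B,B]$.

Unlike the source, we average before squaring. The noise then enters only through cell means, which remain tractable when the treated locations are chosen adaptively.

**Algorithm 1 (Restart rule at mesh $h$).** Initially every microcell is open and has an empty buffer. When $u\ge1$ cells are open, the *level* and the *quota* are

$$
k=\lfloor\log_2\log_2(2u)\rfloor,\qquad N_k=\lceil2^kh^{-2\beta}\rceil .
$$

For $t=1,\dots,n$:

1. If $A_t=1$ and $X_t$ lies in an open cell $E$, add $t$ to its buffer.
2. If this buffer has reached the quota, close $E$ and keep the buffer as $S_E$.
3. If the closure lowers the level, empty the buffers of all open cells.

The mesh is *complete* if every cell has closed by round $n$.

**Algorithm 2 (Response estimator $\hat\mu$).** Apply Definition 4 to the sets $S_E$ at the finest complete candidate mesh. If no candidate is complete, return zero.

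The inputs are the ordered sample and $d,\beta,B$.

### 4.2 Recovery guarantee

**Theorem 1 (Minimax rate for every schedule).** There are $c,K>0$ and $n_0$ such that, for all $n\ge n_0$ and every schedule $\mathcal T$,

$$
c\Big(\frac{\Lambda(\mathcal T)}n\Big)^{\frac\beta{2\beta+D}}
\le\mathcal R(\mathcal T)
\le\sup_{\mathcal P_\gamma(\mathcal T)}E\|\hat\mu-\mu\|_\infty
\le K\Big(\frac{\Lambda(\mathcal T)}n\Big)^{\frac\beta{2\beta+D}}.
$$

The lower bound already holds with uniform covariates, $Y(1)\in\{-B,B\}$, and a single known policy that depends only on $\mathcal T$ and the model constants.

To evaluate the index, put $\ell_0=n$ and $\ell_{r+1}=\max\{1,\log\ell_r\}$. Let $\log^*n$ be the least $r$ with $\ell_r=1$.

**Proposition 1 (Values of the index).** Let $n\ge16$.

(i) Every schedule with $R$ epochs has $\Lambda\ge\ell_R/4$. If $2^R\le n$, the doubling schedule $t_r=\lfloor2^{r-R}n\rfloor$, $1\le r\le R$, has $\Lambda\le8\ell_R$.

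(ii) For $1\le R\le n$, the equal schedule $t_r=\lfloor rn/R\rfloor$ satisfies, with absolute constants,

$$
\Lambda\asymp\frac{R\,\ell_R}{1+(R-\log^*n)_+}.
$$

Thus $\log^*n-O(1)$ epochs are necessary for the i.i.d. rate, and that many doubling epochs suffice. With $R_n$ equal epochs, the i.i.d. rate holds if and only if $\liminf R_n/\log^*n>1$.

### 4.3 Statistical explanation

After a restart, the open cells are fixed before their new outcomes are seen. A quota proportional to the logarithm of their number pays for a union bound over them. The retained noise therefore has order $h^\beta$ under any policy. Overlap is needed only to make the rule finish.

Suppose $u$ cells are open at the start of a stretch of epochs of relative length $\theta$, and $u'$ remain at its end. Each survivor has received $O(h^{-2\beta}(1+\log u))$ treated units during the stretch. The tail bound forces the survivors' average count to be at least of order $n\theta h^D(u')^s$. With $\lambda\asymp nh^{2\beta+D}$, this gives

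$$
1+\log u\gtrsim\lambda\theta\,(u')^s ,
$$

which is the origin of (1).

Recursion (1) is the Euler scheme for $g'=\lambda e^g$, run from the end of the experiment toward its start. The differential equation blows up at time $1/\lambda$, so on a fine schedule a bounded $\lambda$ reaches $\log n$. On a coarse schedule, each step supplies only one exponentiation. This accounts for the iterated logarithms.

## 5 Time order and pooled estimators

Let $\mathcal R^{\rm sym}(\mathcal T)$ be the minimax risk among estimators that are invariant under permutations of $(Z_1,\dots,Z_n)$. Put $\rho_n=(\log n/n)^{\beta/(2\beta+D)}$.

**Theorem 2 (Pooling costs the full logarithm).** For all $n\ge n_0$ and every schedule, $\mathcal R^{\rm sym}(\mathcal T)\asymp\rho_n$. Moreover, there is an experiment $\mathbb P_*$ with $\mu=0$ and at most one policy update that belongs to every $\mathcal P_\gamma(\mathcal T)$, such that every permutation-invariant $\tilde\mu$ satisfies

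$$
\mathbb E_*\|\tilde\mu\|_\infty+\sup_{\mathcal P_\gamma}E\|\tilde\mu-\mu\|_\infty\ge c\rho_n.\tag{2}
$$

For $\beta>1$, the source's estimator is permutation invariant and has risk $o(\rho_n)$ on $\mathcal P_\gamma$. By (2), its risk under $\mathbb P_*$ is at least of order $\rho_n$. Under the same experiment, Algorithm 2 has risk $O(n^{-\beta/(2\beta+D)})$.

This does not conflict with sufficiency. For a known policy, the likelihood depends on the population only through the unordered data. Here the policy is unknown, and the order carries information about how the sparse cell was chosen.

## 6 Discussion

It matters that the tail bound is imposed on separate epochs. Suppose it is instead imposed on all running averages $t^{-1}\sum_{i\le t}\pi_i$. The minimax rate is then $\rho_n$. The upper bound follows from the constraint at $t=n$. For the lower bound, the one-epoch policy of Appendix B.2 obeys every running constraint, because its floor $\phi_t$ is nonincreasing. Thus continual monitoring of cumulative overlap gives the same rate as one final check, whereas checking the two halves separately improves it.

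### 6.1 Limitations and future work

The smoothness is known, and the rates are sharp only up to constants. Schedules chosen from the data are not characterized. The least favourable policies are built to mislead, and they use propensities equal to one and, within an epoch, equal to zero. We do not claim that a particular reward-seeking algorithm incurs these losses. Theorem 2 concerns estimators that see only the triples $Z_t$, and it does not cover those that also use logged propensities.

# Appendices

## A Upper-bound lemmas

### A.1 The schedule index

**Lemma 1.** Let $\theta_1,\dots,\theta_R$ be any positive weights that sum to one. For $0\le\kappa\le1$,

$$
g_r(\kappa\lambda)\le\kappa g_r(\lambda),\qquad 1-e^{-g_r(\lambda)}\le\lambda\sum_{q>r}\theta_q.\tag{3}
$$

Also $1/2\le\Lambda\le\log n$.

*Proof.* Recursion (1) is equivalent to

$$
g_r=\lambda\sum_{q>r}\theta_qe^{g_q}.\tag{4}
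$$

Since each $g_q$ is nondecreasing in $\lambda$, this gives the first inequality. For the second, sum the bounds $e^{-g_q}-e^{-g_{q-1}}\le e^{-g_q}(g_{q-1}-g_q)=\lambda\theta_q$. Taking $r=0$ gives $\Lambda\ge1-1/n$. Finally, $g_0(\lambda)\ge\lambda$ gives $\Lambda\le\log n$. ∎

### A.2 Stability of the fit

Write $\bar\xi_E$ for the average of $\xi_t$ over $S_E$.

**Lemma 2.** The fit in Definition 4 is unique, and its supremum error is at most $K(h^\beta+\max_E|\bar\xi_E|)$.

*Proof.* For a polynomial $p$ of degree at most $m$, let $\bar p_E$ be the average of $p(X_t)$ over $S_E$. It differs from the value at the centre of $E$ by at most $(K_0\eta/2)\sup_Q|p|$. As $K_0^2\eta\le1$, Definition 3 gives

$$
\sup_Q|p|\le2K_0\max_{E\subset Q}|\bar p_E|.\tag{5}
$$

Hence $p\mapsto(\bar p_E)_{E\subset Q}$ is injective, and the minimizer $\hat p$ is unique.

Let $p_Q$ be a Taylor polynomial of $\mu$ with $|\mu-p_Q|\le Kh^\beta$ on $Q$. The vector of cell averages of $\hat p-p_Q$ is an orthogonal projection, in $\mathbb R^J$, of the vector of cell averages of $Y_t-p_Q(X_t)$. Its Euclidean norm is therefore at most $\sqrt J(Kh^\beta+\max_E|\bar\xi_E|)$. Apply (5). Clipping cannot increase the error. ∎

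### A.3 Noise after restarts

We use the following martingale bound. Let $\sigma\le n$ be a stopping time. Let $b_t\in\{0,1\}$ be determined by $(\mathcal F_{t-1},X_t,A_t)$, with $b_t\le A_t$ and with $b_t=0$ for $t\le\sigma$. Then, for $N\ge1$ and $y>0$,

$$
P\Big(\sum_tb_t=N,\ \Big|\sum_tb_t\xi_t\Big|>Ny\ \Big|\ \mathcal F_\sigma\Big)\le2e^{-Ny^2/(2B^2)}.\tag{6}
$$

Indeed, by Assumptions 1 and 2, $\exp\sum_{i\le t}b_i(\alpha\xi_i-\alpha^2B^2/2)$ is a supermartingale equal to one at time $\sigma$. Take $\alpha=\pm y/B^2$ and use Markov's inequality.

**Lemma 3.** Let $\Xi_h$ be the largest $|\bar\xi_E|$ among the cells closed by Algorithm 1, or zero if there are none. Under any policy, $E\,\Xi_h\le11Bh^\beta$.

*Proof.* Fix a level $k$, and condition on the past at the time this level begins, if it does. The set of open cells is then known, and its size $u$ satisfies $2u<4^{2^k}$. For each open cell, apply (6) to the rounds buffered there during level $k$, with $N=N_k$ and $y=Bh^\beta x$. The probability that some cell closes at this level with $|\bar\xi_E|>Bh^\beta x$ is at most

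$$
2u\exp(-2^kx^2/2)\le\big(4e^{-x^2/2}\big)^{2^k}.
$$

If $4e^{-x^2/2}\le1/2$, summing over $k\ge0$ gives $P(\Xi_h>Bh^\beta x)\le8e^{-x^2/2}$. Otherwise this bound is trivial. Integrate over $x>0$. ∎

### A.4 Treated counts and completion

Let $F$ be a set with $P_X(F)=p$. By Assumption 3, $\bar\pi_r\le(p/2C)^s$ on a set of mass at most $p/2$. Hence $\int_F\bar\pi_r\,dP_X\ge(p/2)(p/2C)^s$.

For a microcell $E$, let $N_E(t,t')$ count its treated units in rounds $(t,t']$, and put

$$
\bar N_E(t,t')=\sum_{t<i\le t'}\int_E\pi_i\,dP_X .
$$

Almost surely, simultaneously for all collections $\mathcal S$ of microcells at mesh $h$ and all $q<r$,

$$
\sum_{E\in\mathcal S}\bar N_E(t_q,t_r)\ge c_1(t_r-t_q)\,|\mathcal S|^{1+s}h^D,
\qquad c_1=\tfrac12(2C)^{-s}(c_f\eta^d)^{1+s}.\tag{7}
$$

A Bernoulli variable $I$ with mean $p$ satisfies $Ee^{-I}\le e^{-p/2}$. Successive conditioning therefore gives $E\exp(\bar N_E/2-N_E)\le1$. At a fixed candidate mesh there are at most $n^3$ triples $(E,t,t')$. So with probability at least $1-1/n$,

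$$
\bar N_E(t,t')\le2N_E(t,t')+8\log n\qquad\text{for all }E\text{ and }t<t'.\tag{8}
$$

**Lemma 4.** Put $K_1=32(1+s)e^s/(c_1s)$. Let $h$ be a candidate mesh with $h^{-2\beta}\ge4\log n$ and $nh^{2\beta+D}\ge K_1\Lambda$. Then $h$ is complete whenever (7) and (8) hold.

*Proof.* Suppose it is not complete. Let $u_r$ be the number of cells open after round $t_r$, so that $n\ge u_0\ge\dots\ge u_R\ge1$.

1. Fix $q<r$, and let $k$ be the level after round $t_q$. A cell still open after round $t_r$ has missed every quota, so

$$
N_E(t_q,t_r)\le\sum_{i\le k}(N_i-1)\le2h^{-2\beta}\log_2(2u_q)\le3h^{-2\beta}(1+\log u_q).
$$

Apply (7) and (8) to these $u_r$ cells, and divide by $u_r$:

$$
c_1(t_r-t_q)u_r^sh^D\le8h^{-2\beta}(1+\log u_q).
$$

Set $z_r=s(1+\log u_r)>0$ and $\lambda=c_1se^{-s}nh^{2\beta+D}/32$. Then $\lambda\ge(1+s)\Lambda$, and the last display becomes

$$
\frac{t_r-t_q}{n}\le\frac{z_q}{4\lambda}\,e^{-z_r}\qquad(q<r).\tag{9}
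$$

2. Fix $q$ and $y>0$. Since $z_r$ is nonincreasing, the indices $r>q$ with $e^{z_r/2}\ge y$ form an initial segment of $\{q+1,\dots,R\}$. If it is nonempty, apply (9) at its last index. This shows that the sum of $\theta_r$ over the segment is at most $(z_q/4\lambda)\min\{1,y^{-2}\}$. Integration over $y$ gives

$$
\lambda\sum_{r>q}\theta_re^{z_r/2}\le z_q/2 .
$$

3. By (4) and backward induction, $g_q(\lambda)\le z_q/2$ for every $q$. Hence $g_0(\lambda)\le s(1+\log n)/2\le s\log n$. But (3) and $\lambda\ge(1+s)\Lambda$ give $g_0(\lambda)\ge(1+s)\log n$, a contradiction. ∎

## B Bounded testing experiments

### B.1 The populations

Let $1/h$ be an integer, and divide the cube into $M=h^{-d}$ cubes $Q_1,\dots,Q_M$. Fix a smooth function $\psi$ supported in $(0,1)^d$, with $0\le\psi\le1$ and $\max\psi=1$. Let $\psi_j$ be its rescaled copy on $Q_j$, and put $\psi_0=0$ and $\delta=ah^\beta$.

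In population $P_j$, $0\le j\le M$, the covariate is uniform, $Y(0)=0$, and

$$
P_j\{Y(1)=\pm B\mid X\}=\tfrac12\{1\pm\delta\psi_j(X)\}.
$$

Its response is $B\delta\psi_j$. Fix $0<a\le1/4$ so small that this response lies in $\mathcal H^\beta(L)$ for all $h\le1$, and that

$$
2^{s+1}sa^2\le1,\qquad 4a^2<d/(2\beta+D).\tag{10}
$$

Hoeffding's lemma gives the remaining part of Assumption 1. For $j\ge1$, put

$$
\chi=\delta^2\int\psi_j^2\le a^2h^{2\beta+d}.
$$

We check overlap by the following immediate criterion.

(T) A propensity satisfies the tail bound with constant one if it is at least $\tau$ everywhere and equals one outside a set of volume at most $\tau^{\gamma-1}$.

### B.2 The throttling policy

Set

$$
\kappa=\frac{sd}{2(2\beta+D)}<1,\qquad \lambda=\kappa\Lambda,\qquad 1/h=\big\lceil(n/\lambda)^{1/(2\beta+D)}\big\rceil .
$$

For $0\le r\le R$, define

$$
G_r=\frac{g_r(\lambda)}{2s},\qquad M_r=2e^{2G_r},\qquad\tau_r=(M_r/M)^s .
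$$

Lemma 1 gives $M_r\le2n^{\kappa/s}$ and $M\ge(n/\log n)^{2\kappa/s}$. Hence $M_r\le M$ for all $n\ge n_0$, whatever the schedule.

For a round $t$ in epoch $r$, define the floor

$$
\phi_t=\min\big\{1,\ \big(n\theta_r\tau_r-(t-1-t_{r-1})\big)_+\big\}.
$$

Its average over the epoch is $\tau_r$. If $\phi_t<1$, the floor vanishes in all later rounds of that epoch. By (4) and (10),

$$
\chi\sum_{t>t_r}\phi_t
=2^s\chi\,nh^{ds}\sum_{q>r}\theta_qe^{g_q}
\le2^sa^2\,\frac{nh^{2\beta+D}}{\lambda}\,g_r\le G_r .\tag{11}
$$

For $1\le k\le M$, put

$$
w_{k,t}=1+\delta\psi_k(X_t)Y_t(1)/B,\qquad W_k(t)=\prod_{i\le t}w_{k,i}^{A_i},\qquad W_k(0)=1 .
$$

Each $W_k(t)$ is a function of the observed data. At a round $t$ in epoch $r$, flag the cubes with indices in

$$
F_t=\Big\{k:\max_{i<t}W_k(i)\ge Me^{3-G_r}\Big\}.
$$

If $|F_t|\le M_r$, set $\pi_t=\phi_t$ on the flagged cubes and $\pi_t=1$ elsewhere. If $|F_t|>M_r$, set $\pi_t=1$ everywhere.

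Let $\mathbb P_j$ be the law of the experiment with this policy and population $P_j$. The policy is common to all $j$, so on the observed data $d\mathbb P_j/d\mathbb P_0=W_j(n)$. Put $\bar W=M^{-1}\sum_kW_k(n)$.

**Lemma 5.** Each $\mathbb P_j$ belongs to $\mathcal P_\gamma(\mathcal T)$. For $j\ge1$, $\mathbb P_j(\bar W\le e^7)\ge1/2$.

*Proof.* The sets $F_t$ increase within an epoch. Hence at most $M_r$ cubes ever have propensity below one during epoch $r$. Also $\bar\pi_r\ge\tau_r$, and $M_r/M=\tau_r^{\gamma-1}$. Criterion (T) gives membership.

Now work under $\mathbb P_j$ with $j\ge1$. We use Ville's inequality: a nonnegative supermartingale that starts at one ever reaches $x$ with probability at most $1/x$.

1. For $k\ne j$, the process $W_k$ is a martingale, because the response vanishes on $Q_k$. For an integer $i\ge1$, let $\zeta_i$ count the indices $k\ne j$ with $\max_tW_k(t)\ge Me^{3-i}$. Then $E\zeta_i\le e^{i-3}$, and Markov's inequality gives

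$$
\mathbb P_j\big(\zeta_i\ge e^{2(i-1)}\text{ for some }i\big)\le\sum_{i\ge1}e^{-i-1}<\tfrac14 .
$$

Outside this event, the choice $i=\lfloor G_r\rfloor+1$ gives $|F_t|\le\zeta_i+1\le M_r$ throughout epoch $r$, for every $r$.

2. The variables $w_t^\circ=w_{j,t}^{1\{U_t\le\phi_t\}}$ are independent, with means $1+\chi\phi_t\le e^{\chi\phi_t}$. Apply Ville's inequality to the products of $w_t^\circ e^{-\chi\phi_t}$ in reversed time, and use (11). With probability at least $1-e^{-3}$,

$$
\prod_{t>t_r}w_t^\circ\le e^{3+G_r}\qquad(0\le r\le R).
$$

3. By Markov's inequality, $M^{-1}\sum_{k\ne j}W_k(n)\le e^3$ with probability at least $1-e^{-3}$.

4. The three conclusions hold together with probability above $1/2$. Assume that they do. Let $t^*$ be the last round in which $\pi_t>\phi_t$ on $Q_j$, and let $r$ be its epoch. By step 1, cube $j$ was not flagged in that round. Since $w_{j,t^*}\le2$, we have $W_j(t^*)\le2Me^{3-G_r}$.

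   After $t^*$, the propensity on $Q_j$ equals the floor. Because $\phi_{t^*}<1$, the floor is zero for the rest of epoch $r$. Step 2 gives

$$
W_j(n)=W_j(t^*)\prod_{t>t_r}w_t^\circ\le2e^6M .
$$

   If there is no such round $t^*$, then $W_j(n)=\prod_tw_t^\circ\le e^{3+G_0}\le e^3M$. In both cases $\bar W\le2e^6+e^3\le e^7$. ∎

### B.3 The pilot policy

Now take $1/h=\lceil(n/\log n)^{1/(2\beta+D)}\rceil$, $\tau=M^{-s}$ and $\delta'=(2-\tau)\delta\le1/2$. The experiment $\mathbb P_*$ has population $P_0$ and the following policy.

1. Draw $n_1\sim{\rm Bin}(n,\tau)$ from the seed, and treat the first $n_1$ units.
2. Choose one cube, taking $Q_k$ with probability proportional to
$$
W_k'=\prod_{t\le n_1}\{1+\delta'\psi_k(X_t)Y_t/B\}.
$$
3. In the remaining rounds, use propensity $\tau$ on the chosen cube and one elsewhere.

By (T), this experiment belongs to every $\mathcal P_\gamma(\mathcal T)$.

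Let $\mathbb Q_k$ be the i.i.d. experiment with population $P_k$, propensity $\tau(2-\tau)$ on $Q_k$, and propensity one elsewhere. By (T), it belongs to $\mathcal P_\gamma$.

**Lemma 6.** After a uniformly random permutation, the law of the data under $\mathbb P_*$ is within $o(1)$ of $M^{-1}\sum_k\mathbb Q_k$ in total variation.

*Proof.* 1. Consider a comparison law under which $k$ is uniform and independent of $n_1$. Its pilot units are all treated, with outcomes in $\{-B,B\}$ of conditional mean $B\delta'\psi_k$. Its later units are generated as under $\mathbb P_*$ with chosen cube $Q_k$.

Put $\bar W'=M^{-1}\sum_kW_k'$. Take densities of the pilot and the index with respect to the null pilot law times counting measure. The density is $W_k'/(M\bar W')$ under $\mathbb P_*$ and $W_k'/M$ under the comparison law. The conditional laws of the later rounds agree. Hence the total variation distance between the two data laws is at most $\frac12\mathbb E_*|\bar W'-1|$.

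2. We have $\mathbb E_*W_k'=1$, and disjoint supports give $\mathbb E_*W_k'W_l'=1$ for $k\ne l$. Also

$$
\mathbb E_*(W_k')^2\le E(1+4\chi)^{n_1}=(1+4\tau\chi)^n\le\exp(4a^2nh^{2\beta+D})\le n^{4a^2}.
$$

Thus ${\rm Var}_*\bar W'\le n^{4a^2}/M$, which tends to zero by (10).

3. Under the comparison law, condition on $k$ and shuffle. Because $n_1$ is binomial, the result is an i.i.d. sample from the mixture with weight $\tau$ on the pilot law and weight $1-\tau$ on the later law. On $Q_k$, this mixture has propensity $\tau+(1-\tau)\tau=\tau(2-\tau)$ and treated mean

$$
\frac{\tau B\delta'\psi_k}{\tau(2-\tau)}=B\delta\psi_k .
$$

Elsewhere, it has propensity one and mean zero. Treated outcomes lie in $\{-B,B\}$ and control outcomes are zero, so the shuffled law is exactly $\mathbb Q_k$. ∎

## C Proofs of the main results

**Proof of Theorem 1.** 1. *Upper bound.* Let $h_0$ be the smallest integer power of two with $nh_0^{2\beta+D}\ge K_1\Lambda$. Then $h_0\asymp(\Lambda/n)^{1/(2\beta+D)}$. Recall that $1/2\le\Lambda\le\log n$ and $d<2\beta+D$. So for all $n\ge n_0$, uniformly over schedules, $h_0$ is a candidate and $h_0^{-2\beta}\ge4\log n$.

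By Lemma 4, $h_0$ is complete with probability at least $1-1/n$, and in that case the selected mesh is at most $h_0$. The loss never exceeds $2B$. Lemmas 2 and 3 give

$$
E\|\hat\mu-\mu\|_\infty\le K\Big(h_0^\beta+\sum_{h\le h_0}E\,\Xi_h\Big)+\frac{2B}n\lesssim h_0^\beta ,
$$

where the sum runs over the dyadic candidates.

2. *Lower bound.* Use Appendix B.2, and put $\bar{\mathbb P}=M^{-1}\sum_{j\ge1}\mathbb P_j$. For an estimator $\tilde\mu$, let $O=\{\|\tilde\mu\|_\infty\ge B\delta/2\}$. The loss is at least $B\delta/2$ on $O$ under $\mathbb P_0$, and on $O^c$ under every other $\mathbb P_j$. Since $d\bar{\mathbb P}/d\mathbb P_0=\bar W$, Lemma 5 gives

$$
\mathbb P_0(O)+\bar{\mathbb P}(O^c)\ge e^{-7}\,\bar{\mathbb P}(\bar W\le e^7)\ge e^{-7}/2 .
$$

The largest risk is therefore at least $e^{-7}B\delta/8$, and $\delta\asymp(\Lambda/n)^{\beta/(2\beta+D)}$. ∎

**Proof of Proposition 1.** We use repeatedly that $\ell_r\le e^{\ell_{r+1}}$.

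1. *A general bound.* Take $\lambda=\Lambda$, and put $b=\Lambda\max_r\theta_r$ and $y_r=g_r+b+1$. The inequality $x\le e^{x-1}$ gives

$$
y_{r-1}\le y_r+be^{g_r}\le e^{y_r-1}+e^{y_r-2}\le e^{y_r}.
$$

Since $\ell_1=g_0\le y_0$, induction yields

$$
\ell_{r+1}\le g_r+b+1\qquad(0\le r\le R).\tag{12}
$$

At $r=R-1$ this gives $\ell_R\le2b+1\le4\Lambda$.

2. *Doubling epochs.* Here $\theta_r\ge2^{r-R-2}$. Take $\lambda=8\ell_R$. We claim that $g_{r-1}\ge\ell_r+R-r+1$. For $r=R$, we have $g_{R-1}\ge2\ell_R\ge\ell_R+1$. If $g_r\ge\ell_{r+1}+R-r$, then

$$
g_r\ge R-r+1,\qquad\lambda\theta_re^{g_r}\ge2(e/2)^{R-r}\ell_r\ge\ell_r ,
$$

and adding these proves the claim. Hence $g_0\ge\log n$, so $\Lambda\le8\ell_R$.

3. *Equal epochs, lower bound.* Here $1/(2R)\le\theta_r\le2/R$, and $g_0$ increases in each product $\lambda\theta_r$. Replacing every $\theta_r$ by $1/R$ therefore changes $\Lambda$ by a factor of at most two. Make this replacement, so that $b=\Lambda/R$. Write $r_*=\log^*n$, which is at least $3$.

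If $\ell_R\ge2$, then $R<r_*$, and step 1 gives $b\ge\ell_R/4$.

If $\ell_R<2$, then $R\ge r_*-1$, so $q=R-r_*+3$ lies in $[2,R]$. Suppose that $bq\le1/2$. Then (3) gives $g_{R-q}\le\log2$, and (12) gives $\ell_{r_*-2}<e$. This forces $\ell_{r_*-1}=1$, a contradiction. Hence

$$
b>\frac1{2q}\ge\frac{\ell_R}{12\{1+(R-r_*)_+\}} .
$$

4. *Equal epochs, upper bound.* With $\lambda=R\ell_R$, we have $g_{R-1}=\ell_R$ and $g_{r-1}\ge e^{g_r}$. By induction $g_0\ge\ell_1$, so $b\le\ell_R$. This settles the case $R<r_*+12$.

Otherwise put $q=R-r_*\ge12$, and take $\lambda=4R/q$. At most $1+qe^{-i}/4$ steps of (1) start from a value in $[i,i+1)$. Hence at most $2+2\log q+0.4q<q$ steps start below $1+2\log q$. It follows that

$$
g_{r_*}\ge1+2\log q=\ell_{r_*+1}+2\log q .
$$

If $g_r\ge\ell_{r+1}+2\log q$, then $g_{r-1}\ge2\log q+4q\ell_r\ge\ell_r+2\log q$. Thus $g_0\ge\log n$, and $b\le4/q$. ∎

**Proof of Theorem 2.** 1. *Lower bound.* Use Appendix B.3. If $\tilde\mu$ is permutation invariant, so is the event $O=\{\|\tilde\mu\|_\infty\ge B\delta/2\}$. For large $n$, Lemma 6 gives

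$$
\mathbb P_*(O)+\max_k\mathbb Q_k(O^c)\ge1/2 .
$$

The left side of (2) is therefore at least $B\delta/4\asymp\rho_n$. All these experiments belong to $\mathcal P_\gamma(\mathcal T)$, so $\mathcal R^{\rm sym}(\mathcal T)\gtrsim\rho_n$.

2. *Upper bound.* Let $S_E$ contain all treated rounds with covariates in $E$. Apply Definition 4 at the finest candidate mesh at which every $|S_E|\ge h^{-2\beta}\log n$. Return zero if there is no such mesh. This estimator is permutation invariant.

Let $h_1$ be the smallest integer power of two with $c_1nh_1^{2\beta+D}\ge10\log n$. It is a candidate for large $n$. By (7) for single cells and by (8), it meets the count requirement with probability at least $1-1/n$.

For each candidate $h$, each microcell, and each integer $N$ with $h^{-2\beta}\log n\le N\le n$, apply (6) with $y=3Bh^\beta$ to the first $N$ treated units in that cell. There are at most $n^3$ such choices. So with probability at least $1-2n^{-3/2}$, every mesh that meets the count requirement has $\max_E|\bar\xi_E|\le3Bh^\beta$.

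On these two events, Lemma 2 bounds the loss by $Kh_1^\beta\asymp\rho_n$. Their complements contribute $O(1/n)$ to the risk. ∎
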